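# Mesh-independent gradient complexity of global binary optimal control for quasi-analytic objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study how many evaluations of the topological gradient are needed to minimize a nonconvex function of a measurable control set globally. The goal is to come within $\varepsilon$ of the best control on an arbitrarily fine mesh, given bounds $M_k$ on the $k$-th derivatives of the objective with respect to the $L^1$ norm. We prove that a randomized method can do this for every $\varepsilon$ with a mesh-independent number of evaluations if and only if $(M_k)$ is quasi-analytic. For analytic bounds $M_k\le Kk!\rho^k$, the number is polynomial in $1/\varepsilon$. For $\rho<1/2$, which covers bilinear evolution equations with bounded control operators and polynomial costs, it is $O(\varepsilon^{-2}\log^2(1/\varepsilon))$. The exponent 2 cannot be lowered for any sequence of positive bounds. These results count exact or highly accurate evaluations. The remaining arithmetic of our method is linear in the number of cells, but exponential in a power of $1/\varepsilon$ even for analytic bounds.

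**Keywords** Binary optimal control · Topological gradient · Global optimization · Oracle complexity

**Mathematics Subject Classification** 49M05 · 90C10 · 90C26 · 90C60

## 1 Introduction

This paper concerns the global solution of

$$\min_U\ \mathcal J(U):=J(2\chi_U-1)\quad\text{s.t.}\quad U\in\Sigma, \tag{1}$$

where $(\Omega,\Sigma,\mu)$ is an atomless probability space and $J$ is a smooth, possibly nonconvex functional on $L^1(\mu)$. A typical instance is

$$\begin{aligned}
\min_{y,w}\ & l_1(y(1))+\int_0^1 l_0(y(t))\,\mathrm dt\\
\text{s.t. }& \dot y=Ay+f_0(y)+w\,f_1(y),\qquad y(0)=y_0,\\
& w(t)\in\{-1,1\}\quad\text{for a.a. }t\in[0,1],
\end{aligned}\tag{2}$$

where $A$ generates a semigroup. The Lotka–Volterra fishing problem has this form, as do switched linear PDEs and quantum systems driven by binary pulses.

Hahn, Leyffer and Sager [6] developed a differential calculus for (1) and a trust-region method that works directly on sets. It needs only $\mathcal J(U)$ and a gradient density $g_U$, which cost one state solve and one adjoint solve. If $J'$ is Lipschitz continuous, their proof shows that an $\varepsilon$-stationary set is reached after $O(\varepsilon^{-2})$ such evaluations, whatever the mesh. Under a compactness assumption, accumulation points of the iterates are stationary for the relaxed problem [10]. The method has also been applied to quantum pulse design [20].

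These guarantees are local. Rounding methods [16] inherit the quality of a relaxed solution and so leave the nonconvexity untouched. Moment relaxations [15] give global bounds but need an explicit polynomial model. Enumeration deteriorates under mesh refinement, as [6] points out. The complete search method of Houska and Chachuat [8] has a run time independent of the number of variables. It needs an a priori decay estimate in a known basis, and its iteration bound is exponential in a power of $1/\varepsilon$.

Such decay does not follow from smoothness. Consider maximizing $|y(1)|^2$ for $\dot y=\mathrm i\omega y+w$, $y(0)=0$. The derivatives of the objective are bounded uniformly in $\omega$. A control with $m$ switches achieves $|y(1)|\le2(m+1)/\omega$, whereas a resonant control achieves about $2/\pi$ for large $\omega$. No coarse mesh serves all $\omega$. We therefore ask whether the information used in [6] suffices for global optimality with a number of state and adjoint solves that does not depend on the mesh.

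The closest earlier results come from two other fields. Polynomials of fixed degree with bounded $L^1$ derivatives correspond to dense constraint satisfaction problems, which admit approximation schemes [1,5,11]. The scheme of Yaroslavtsev [22] reads $O(n/\varepsilon^2)$ separately sampled constraints of an instance with $n$ variables. Our objectives have no fixed degree, and the $n$ numbers in one gradient cannot be sampled separately.

In information-based complexity, the growth of high derivatives is known to govern tractability [7,21]. Smooth ridge functions can hide from subexponentially many samples [4], while analytic ridge functions can be recovered from $O(n\log^2n)$ accurate values by extrapolation [23]. The sample bounds in [21,23] grow with the dimension.

**Contribution** Let $M=(M_k)_{k\ge1}$ be positive bounds on the derivatives of $J$. Let $Q_M(\varepsilon)$ be the number of exact evaluations that a randomized method needs, on the worst mesh, to come within $\varepsilon$ of the best control on that mesh. We prove the following in Theorems 2 and 3.

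1. $Q_M(\varepsilon)$ is finite for all $\varepsilon>0$ if and only if $M$ is quasi-analytic. Otherwise, some fixed accuracy requires exponentially many evaluations in the number of cells.
2. $Q_M(\varepsilon)$ is polynomially bounded in $1/\varepsilon$ if $M_k\le Kk!\rho^k$. It is not polynomially bounded if $(M_k/k!)^{1/k}\to\infty$.
3. If $M_k\le Kk!\rho^k$ with $\rho<1/2$, then
$$\varepsilon^{-2+o(1)}\le Q_M(\varepsilon)\le O\big(\varepsilon^{-2}\log^2(1/\varepsilon)\big).$$

In the third case, global optimality thus costs only a logarithmic factor more evaluations than the bound that [6] yields for stationarity under weaker smoothness. Theorem 4 shows that mesh independence is impossible without gradients and impossible without randomization.

The upper bounds come from a stronger statement, Theorem 1: gradients at random sets determine the objective uniformly on all controls of the mesh. Combinatorial constraints therefore need no additional evaluations. The proof combines analytic continuation with chained medians of means, a device due to Bartl and Mendelson [2]. The metric for the chaining is learned from gradients, in the spirit of active subspaces [3]. The key step is Lemma 6, which writes every difference of objective values, up to a small error, as an expectation whose variance is controlled by one operator of trace at most one.

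Our results have two limitations. The arithmetic performed after the evaluations is exponential in a power of $1/\varepsilon$, even for analytic bounds. Also, the number of digits required of each gradient grows logarithmically as the cells shrink. Section 3.4 quantifies both.

**Outline** Section 2 fixes the model and recalls three probabilistic tools. Section 3 develops the algorithm and the upper bounds, and Sect. 4 proves the lower bounds. Section 5 verifies the assumptions for ODE- and PDE-constrained problems. Section 6 lists open questions.

## 2 Preliminaries and notation

We write $[n]:=\{1,\dots,n\}$, $s_U:=2\chi_U-1$, and $W:=\{w\in L^1(\mu): |w|\le1\text{ a.e.}\}$. Let $M=(M_k)_{k\ge1}$ be a sequence of positive numbers. The class $\mathcal F(M)$ consists of all $J$ that are infinitely Fréchet differentiable on an $L^1$ neighborhood of $W$ and satisfy

$$\big|J^{(k)}(w)[z_1,\dots,z_k]\big|\le M_k\|z_1\|_{L^1}\cdots\|z_k\|_{L^1}\qquad\forall w\in W,\ k\ge1. \tag{3}$$

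The gradient density of [6] is the function $g_U$ with $\int_Dg_U\,\mathrm d\mu=J'(s_U)[-2s_U\chi_D]$ for all $D\in\Sigma$. An *evaluation* at $U\in\Sigma$ returns $\mathcal J(U)$ and $g_U$.

A *mesh* $\mathcal T$ is a partition of $\Omega$ into cells $T_1,\dots,T_n$ of measures $\mu_i>0$. We write $\Sigma_{\mathcal T}$ for the family of unions of cells, and $\mathcal T_n$ for a mesh with $n$ cells of equal measure. Since $\mu$ is atomless, $\mathcal T_n$ exists, and every mesh has refinements with arbitrarily small cells.

A *method* knows $M$, $\varepsilon$ and $\mathcal T$. It may randomize, and it may choose arbitrary measurable sets for evaluation, depending measurably on earlier answers. It *succeeds* if it returns $U\in\Sigma$ with

$$\mathcal J(U)\le\min_{\Sigma_{\mathcal T}}\mathcal J+\varepsilon .$$

Let $Q_M(\varepsilon,\mathcal T)$ be the least $Q$ for which some method with at most $Q$ evaluations succeeds with probability at least $2/3$ for each $J\in\mathcal F(M)$. We set

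$$Q_M(\varepsilon):=\sup_{\mathcal T}Q_M(\varepsilon,\mathcal T).$$

If a sequence of meshes approximates every measurable set in measure, then $\min_{\Sigma_{\mathcal T}}\mathcal J\to\inf_\Sigma\mathcal J$ along it, because $J$ is Lipschitz continuous on $W$. For each fixed $J$, a sufficiently fine mesh therefore captures the infimum in (1).

Let

$$\mathcal C(M):=\big\{\varphi\in C^\infty[-1,1]: \varphi(0)=0,\ |\varphi^{(k)}|\le M_k\ \forall k\ge1\big\}.$$

We call $M$ *quasi-analytic* if $\varphi=0$ is the only element of $\mathcal C(M)$ all of whose derivatives vanish at $0$. For log-convex $M$, the Denjoy–Carleman theorem [14, Thm. 19.11] and a rescaling show that this means $\sum_kM_k/M_{k+1}=\infty$.

On a given mesh, we identify $x\in\mathbb R^n$ with $\sum_ix_i\chi_{T_i}$. We use the inner product $\langle x,y\rangle:=\int xy\,\mathrm d\mu$ and its norm $\|\cdot\|_2$. The vertex set $V:=\{-1,1\}^n$ corresponds to $\Sigma_{\mathcal T}$, and (3) gives

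$$|\partial_{i_1}\cdots\partial_{i_k}J|\le M_k\,\mu_{i_1}\cdots\mu_{i_k}\qquad\text{on }[-1,1]^n. \tag{4}$$

For $S\subseteq[n]$, let $x_S:=\prod_{i\in S}x_i$, and define $\mu_S$ and $\partial_S$ likewise. We write $\sigma^{S,t}$ for the vector $\sigma$ with its entries in $S$ replaced by $t$. The mixed difference of a smooth function $f$ is

$$\Delta_Sf(\sigma):=2^{-|S|}\sum_{t\in\{-1,1\}^S}t_S\,f(\sigma^{S,t})=2^{-|S|}\int_{[-1,1]^S}\partial_Sf(\sigma^{S,t})\,\mathrm dt. \tag{5}$$

**Lemma 1** (Sudakov) *There is an absolute constant $C_0$ with the following property. If $(X_v)_{v\in I}$ is a finite centered Gaussian process with $\mathbb E(X_v-X_{v'})^2\ge r^2$ for all $v\ne v'$, then $\log|I|\le C_0r^{-2}(\mathbb E\max_vX_v)^2$.*

*Proof* See [19, Thm. 7.4.1]. □

**Lemma 2** (Matrix Bernstein inequality) *Let $X_1,\dots,X_N$ be independent, centered, symmetric random matrices with $\|X_q\|\le s$ and $\sum_q\mathbb EX_q^2\preceq\Theta$. For $t\ge\|\Theta\|^{1/2}+s/3$,*

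$$\mathbb P\Big(\lambda_{\max}\Big(\sum_qX_q\Big)\ge t\Big)\le\frac{4\operatorname{tr}\Theta}{\|\Theta\|}\exp\Big(-\frac{t^2/2}{\|\Theta\|+st/3}\Big).$$

*Proof* See [18, Thm. 7.7.1]. □

**Lemma 3** (Median of means [12]) *From $N$ independent copies of a random variable $\xi$, form $b\le N$ disjoint blocks of size $\lfloor N/b\rfloor$. With probability at least $1-e^{-b/8}$, the median of the block means differs from $\mathbb E\xi$ by at most $2(2b\,\mathbb E\xi^2/N)^{1/2}$.*

*Proof* Each block has at least $N/(2b)$ elements. By Chebyshev's inequality, its mean violates the bound with probability at most $1/4$. By Hoeffding's inequality, half or more of the blocks do so with probability at most $e^{-b/8}$. □

## 3 Algorithm

Section 3.1 replaces the objective by a polynomial whose degree does not depend on the mesh. Section 3.2 samples increments of this polynomial through gradient densities. Section 3.3 assembles the samples into a uniform model, and Sect. 3.4 discusses arithmetic cost and inexact gradients. The following assumption applies throughout.

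**Assumption 1** The space $(\Omega,\Sigma,\mu)$ is an atomless probability space, $M$ is a known positive sequence, and $J\in\mathcal F(M)$.

### 3.1 Polynomial expansion

We call $\alpha\in\mathbb R^d$ an *$\varepsilon$-rule* for $M$ if

$$\Big|\varphi(1)-\sum_{k=1}^d\alpha_k\varphi^{(k)}(0)\Big|\le\varepsilon\qquad\forall\varphi\in\mathcal C(M).$$

With a rule we associate the numbers

$$\Lambda:=\sum_{k=1}^dk|\alpha_k|M_k,\qquad\Lambda':=\sum_{k=1}^dk|\alpha_k|M_{k+1},\qquad\Gamma:=\sum_{k=1}^d2^{k-1}k|\alpha_k|M_k\ge\Lambda .$$

The next lemma collects classical continuation arguments in the form we need.

**Lemma 4**

1. *If $M$ is quasi-analytic, then an $\varepsilon$-rule exists for every $\varepsilon>0$.*
2. *If $M_k\le Kk!\rho^k$ with $\rho<1/2$, then there are $\varepsilon$-rules with $d=O(\log(1/\varepsilon))$ and $\Gamma,\Lambda'=O(1)$ as $\varepsilon\to0$.*
3. *If $M_k\le Kk!\rho^k$ with $\rho\ge1/2$, then there are $\varepsilon$-rules with $d=O(\log(1/\varepsilon))$ and $\Gamma,\Lambda'=O(\varepsilon^{-q})$, where $q$ depends only on $\rho$.*

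*Proof* (1) The set $\mathcal C(M)$ is convex and symmetric, and it is compact in $C^\infty[-1,1]$ by the Arzelà–Ascoli theorem. The compact sets

$$\{\varphi\in\mathcal C(M):\varphi'(0)=\dots=\varphi^{(d)}(0)=0,\ \varphi(1)=\varepsilon\}$$

decrease with $d$ and have empty intersection. Hence one of them is empty. For this $d$, the image $E$ of $\mathcal C(M)$ under $\varphi\mapsto(\varphi'(0),\dots,\varphi^{(d)}(0),\varphi(1))$ is compact and convex, and it omits $(0,\varepsilon)$. Thus there is $(a,b)\in\mathbb R^d\times\mathbb R$ with $a\cdot x+by<b\varepsilon$ for all $(x,y)\in E$. Since $0\in E$, we have $b>0$. By the symmetry of $E$, $\alpha:=-a/b$ is an $\varepsilon$-rule.

(2) Take $\alpha_k=1/k!$. The Taylor remainder is at most $K\rho^{d+1}$, and the series that bound $\Gamma$ and $\Lambda'$ converge.

(3) Let $D:=\{z\in\mathbb C:\operatorname{dist}(z,[-1,1])<1/(2\rho)\}$. Its Taylor series at the points of $[-1,1]$ extend each $\varphi\in\mathcal C(M)$ holomorphically to $D$, with $|\varphi|\le K(1+\rho)$. Let $\psi$ be the conformal map from the unit disk onto $D$ with $\psi(0)=0$ and $\psi'(0)>0$. It has real coefficients and satisfies $|\psi|\le2$. The number $r:=\psi^{-1}(1)\in(0,1)$ depends only on $\rho$.

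Write $\varphi(\psi(z))=\sum_{m\ge1}b_mz^m$. Then $|b_m|\le K(1+\rho)$, so

$$\Big|\varphi(1)-\sum_{m\le d}b_mr^m\Big|\le\frac{K(1+\rho)r^{d+1}}{1-r}.$$

This is at most $\varepsilon$ for some $d=\log(1/\varepsilon)/\log(1/r)+O(1)$. Let $\psi_{k,m}$ be the coefficient of $z^m$ in $\psi^k$. Then $\sum_{m\le d}b_mr^m=\sum_{k\le d}\alpha_k\varphi^{(k)}(0)$ with

$$\alpha_k:=\frac1{k!}\sum_{m=k}^d\psi_{k,m}r^m,\qquad|\alpha_k|\le\frac{2^k}{k!\,(1-r)}.$$

Consequently $\Gamma,\Lambda'=O(d^3(4\rho)^d)$. □

Fix a mesh. Let $F$ be the multilinear polynomial that agrees with $J$ on $V$. For $x\in[-1,1]^n$, we have

$$F(x)=\mathbb E\,J(\sigma),\qquad\partial_SF(x)=\mathbb E\,\Delta_SJ(\sigma), \tag{6}$$

where $\sigma\in V$ has independent entries with means $x_i$. Given an $\varepsilon$-rule, define

$$P(v):=\sum_{k=1}^d\alpha_kF^{(k)}(0)[v,\dots,v].$$

**Lemma 5** *Every $v\in V$ satisfies $|J(v)-F(0)-P(v)|\le\varepsilon$ and $|P(v)|\le\Lambda$.*

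*Proof* By (4)–(6), $|\partial_SF|\le M_{|S|}\mu_S$ on the cube for $S\ne\emptyset$. Derivatives of $F$ with a repeated index vanish. Since $\sum_i\mu_i=1$, the function $\varphi(t):=F(tv)-F(0)$ belongs to $\mathcal C(M)$. Both claims follow. □

If $\Lambda\le\varepsilon$, then $J$ varies by at most $4\varepsilon$ on $V$ and there is nothing to compute. From now on we assume $\Lambda>\varepsilon$.

### 3.2 Sampling gradient densities

The polynomial $P$ has on the order of $n^d$ coefficients. We never compute them. Procedure 1 instead flips a few random cells of a random set and records how the gradient density responds.

> **Procedure 1:** Probe
>
> **Input:** A mesh and an $\varepsilon$-rule $\alpha$.
>
> 1. Draw $k\in[d]$ with probability $k|\alpha_k|M_k/\Lambda$.
> 2. Independently draw $\ell$ uniformly from $\{0,\dots,k-1\}$, $\sigma$ uniformly from $V$, and indices $i_1,\dots,i_{k-1}$, each with distribution $(\mu_i)_{i\in[n]}$.
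> 3. Set $S\leftarrow\{i_1,\dots,i_{k-1}\}$ and $Z\leftarrow0\in\mathbb R^n$.
> 4. If the indices are distinct, set $\displaystyle Z_j\leftarrow\operatorname{sgn}(\alpha_k)\frac{\Delta_S(\partial_jJ)(\sigma)}{M_k\,\mu_S\,\mu_j}$ for all $j\notin S$.
>
> **Output:** $(k,\ell,i_1,\dots,i_{k-1},Z)$.

At a vertex $v=s_U$, we have $\partial_jJ(v)=-\frac12v_j\int_{T_j}g_U\,\mathrm d\mu$ for all $j$. A probe therefore needs at most $2^{k-1}$ evaluations, and at most $\Gamma/\Lambda$ in expectation. By (4) and (5), $|Z_j|\le1$ for all $j$.

Let $H:=\mathbb E\,Z\otimes Z$, where $(Z\otimes Z)x:=\langle Z,x\rangle Z$. Then $\operatorname{tr}H\le1$. We write $\|x\|_H^2:=\langle Hx,x\rangle=\mathbb E\langle Z,x\rangle^2$. For $v,v'\in V$, a probe defines the random variable

$$\xi(v,v'):=\langle Z,v-v'\rangle\prod_{a=1}^{\ell}v_{i_a}\prod_{a=\ell+1}^{k-1}v'_{i_a}.$$

**Lemma 6** *Suppose that all cells have measure at most $h$. Then all $v,v'\in V$ satisfy*

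$$\big|P(v)-P(v')-\Lambda\,\mathbb E\xi(v,v')\big|\le2h\Lambda',\qquad\mathbb E\,\xi(v,v')^2=\|v-v'\|_H^2 .$$

*Proof* The second claim holds because the entries of $v$ and $v'$ are signs.

For the first, define $Z^*$ and $\xi^*$ as above, but with $\Delta_{S\cup\{j\}}J(\sigma)$ in place of $\Delta_S(\partial_jJ)(\sigma)$. By (6), averaging over $\sigma$ turns this difference into $\partial_{S\cup\{j\}}F(0)$. The probabilities of the indices cancel $\mu_S$, and the weight in the inner product cancels $\mu_j$. Terms with a repeated index vanish both in $Z^*$ and in $F^{(k)}$. Hence

$$\mathbb E[\xi^*\mid k,\ell]=\frac{\operatorname{sgn}\alpha_k}{M_k}\,F^{(k)}(0)[\underbrace{v,\dots,v}_{\ell},\underbrace{v',\dots,v'}_{k-1-\ell},v-v'].$$

Because $F^{(k)}(0)$ is symmetric, the sum over $\ell$ telescopes:

$$\mathbb E[\xi^*\mid k]=\frac{\operatorname{sgn}\alpha_k}{kM_k}\Big(F^{(k)}(0)[v,\dots,v]-F^{(k)}(0)[v',\dots,v']\Big).$$

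Averaging over $k$ gives $\Lambda\,\mathbb E\xi^*=P(v)-P(v')$.

By (5), both $\Delta_S(\partial_jJ)(\sigma)$ and $\Delta_{S\cup\{j\}}J(\sigma)$ are averages of $\partial_{S\cup\{j\}}J$. The $j$-th coordinate equals $\sigma_j$ in the first and is uniform on $[-1,1]$ in the second. The mean distance between these values is $1$. By (4), the two averages differ by at most $M_{k+1}\mu_S\mu_j^2$. Thus $|Z_j-Z_j^*|\le hM_{k+1}/M_k$ and $|\xi-\xi^*|\le2hM_{k+1}/M_k$. It follows that $\Lambda\,\mathbb E|\xi-\xi^*|\le2h\Lambda'$. □

The operator $H$ is unknown. Given $N$ independent probes, we use

$$\hat H:=\frac1N\sum_{q=1}^NZ^{(q)}\otimes Z^{(q)}$$

and its seminorm $\|\cdot\|_{\hat H}$ instead.

**Lemma 7**

1. *If the elements of $I\subseteq V$ have pairwise $\hat H$-distances at least $r$, then $\log|I|\le C_0r^{-2}$.*
2. *Let $\eta\in(0,1]$ and $\eta^2N\ge9$. With probability at least $1-8\eta^{-2}e^{-\eta^2N/10}$,*
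$$\|x\|_H^2\le2\|x\|_{\hat H}^2+\eta^2\|x\|_2^2\qquad\forall x\in\mathbb R^n. \tag{7}$$

*Proof* (1) Fix the probes and let $G:=N^{-1/2}\sum_qG_qZ^{(q)}$ with independent standard Gaussians $G_q$. The process $X_v:=\langle G,v\rangle$ satisfies $\mathbb E(X_v-X_{v'})^2=\|v-v'\|^2_{\hat H}$ and $\mathbb E\max_{v\in I}X_v\le\mathbb E\|G\|_2\le1$. Now apply Lemma 1.

(2) We work in an orthonormal basis for $\langle\cdot,\cdot\rangle$. Put $\lambda:=\eta^2$, $Y_q:=(H+\lambda)^{-1/2}Z^{(q)}$ and $B:=\mathbb E\,Y_q\otimes Y_q$. Then $\|Y_q\|_2^2\le1/\lambda$, $0\preceq B\preceq\mathrm{Id}$ and $\operatorname{tr}B\le1/\lambda$.

With $s:=1/(\lambda N)$, the operators $X_q:=(B-Y_q\otimes Y_q)/N$ satisfy $\|X_q\|\le s$ and $\sum_q\mathbb EX_q^2\preceq sB$. Obtain $B'$ from $B$ by raising one largest eigenvalue to $1$, so that $\operatorname{tr}B'\le2/\lambda$. Since $s\le1/9$, Lemma 2 applies with $\Theta=sB'$ and $t=1/2$. It shows that $\sum_qX_q\preceq\frac12\mathrm{Id}$, except with probability at most $(8/\lambda)e^{-3\lambda N/28}$. This inequality says $H-\hat H\preceq\frac12(H+\lambda)$, which is (7). □

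### 3.3 Algorithm

At distance $r$, an increment has variance $O(r^2)$, and there are $\exp(O(r^{-2}))$ distinguishable controls. These two factors cancel in Lemma 3, so every scale contributes an error of order $N^{-1/2}$. Algorithm 2 is built on this observation. It uses an absolute constant $C_*$ that is fixed in the proof of Theorem 1.

> **Algorithm 2:** Uniform model of the objective
>
> **Input:** A mesh $\mathcal T$, $\varepsilon>0$, $\beta\in(0,1)$, and an $\varepsilon$-rule with $\Lambda>\varepsilon$.
>
> 1. Set $L\leftarrow\lceil\log_2(\Lambda/\varepsilon)\rceil$, $\eta\leftarrow2^{-L}$ and $N\leftarrow\lceil C_*L^24^L\log(2/\beta)\rceil$.
> 2. Refine $\mathcal T$ until all cells have measure at most $h:=\min\{\eta^2/16,\ \varepsilon/(2(L+1)\Lambda')\}$. Let $V$ be the vertex set of the refined mesh.
> 3. Draw two independent batches of $N$ probes. Form $\hat H$ from the first batch. All distances below are measured in $\|\cdot\|_{\hat H}$.
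> 4. Using only the first batch, choose $V_*\subseteq V$ such that every vertex is within distance $\eta$ of $V_*$. (The choice $V_*=V$ is allowed.)
> 5. Set $v_0\leftarrow(1,\dots,1)$, $V_0\leftarrow\{v_0\}$ and $\Phi_0(v_0)\leftarrow J(v_0)$.
> 6. For $m=1,\dots,L$:
>    - Greedily choose a maximal $V_m\subseteq V_*$ with pairwise distances greater than $2^{-m}$.
>    - Set $b_m\leftarrow\lceil8\log(2^{m+1}|V_m|/\beta)\rceil$.
>    - For each $v\in V_m$, let $v'$ be a nearest point of $V_{m-1}$. Let $\hat\xi$ be the median of means of $\xi(v,v')$ over the second batch, with $b_m$ blocks. Set $\Phi_m(v)\leftarrow\Phi_{m-1}(v')+\Lambda\hat\xi$.
>
> **Output:** The model $\hat J(v):=\Phi_L(\pi(v))$, where $\pi(v)$ is a point of $V_L$ nearest to $v\in V$.

Ties are broken by a fixed rule. The evaluated sets do not depend on $J$, so all evaluations can run in parallel.

**Theorem 1** *Let Assumption 1 hold. Algorithm 2 uses at most $1+2N\Gamma/\Lambda$ evaluations in expectation. With probability at least $1-\beta$, its output satisfies*

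$$\max_{v\in V}|\hat J(v)-J(v)|\le8\varepsilon .$$

*Proof* The evaluation count follows from Sect. 3.2.

We have $\eta^2N\ge C_*L^2\log(2/\beta)$. If $C_*$ is a sufficiently large absolute constant, Lemma 7(2) shows that (7) holds with probability at least $1-\beta/2$. Condition on a first batch for which it holds. This fixes the sets $V_m$ and all pairs $(v,v')$ in Step 6.

A pair on level $m$ has distance at most $4\cdot2^{-m}$. For $m\ge2$ this follows from the maximality of $V_{m-1}$, and for $m=1$ from $\|v-v'\|_{\hat H}\le\|v-v'\|_2\le2$. By Lemma 6 and (7),

$$\mathbb E\,\xi(v,v')^2\le32\cdot4^{-m}+4\eta^2\le36\cdot4^{-m}.$$

Lemma 7(1) gives $b_m\le C_14^m\log(2/\beta)$ with an absolute constant $C_1$. We require $C_*\ge288C_1$, which also ensures $b_m\le N$. By Lemma 3, each pair satisfies

$$|\hat\xi-\mathbb E\xi(v,v')|\le12\cdot2^{-m}\Big(\frac{2b_m}N\Big)^{1/2}\le\frac\eta L, \tag{8}$$

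except with probability at most $\beta2^{-m-1}/|V_m|$. Hence (8) holds for all pairs on all levels with probability at least $1-\beta/2$. Assume that it does.

Let $v\in V$ and $v_L:=\pi(v)$. Let $v_{L-1},\dots,v_0$ be the successive nearest points used in Step 6. The distance from $v$ to $v_L$ is at most $2\eta$, so (7) gives

$$|\mathbb E\xi(v,v_L)|\le\|v-v_L\|_H\le4\eta .$$

We apply Lemma 6 to the $L+1$ pairs $(v,v_L),(v_L,v_{L-1}),\dots,(v_1,v_0)$ and use (8) for the last $L$ of them. Since $\Lambda\eta\le\varepsilon$,

$$\big|\hat J(v)-J(v_0)-\big(P(v)-P(v_0)\big)\big|\le4\Lambda\eta+\Lambda\eta+2(L+1)h\Lambda'\le6\varepsilon .$$

By Lemma 5, $P(v)-P(v_0)$ differs from $J(v)-J(v_0)$ by at most $2\varepsilon$. □

**Theorem 2** (Upper bounds)

1. *If $M$ is quasi-analytic, then $Q_M(\varepsilon)<\infty$ for every $\varepsilon>0$.*
2. *If $M_k\le Kk!\rho^k$ for all $k$, then $Q_M(\varepsilon)=O(\varepsilon^{-p})$, where $p$ depends only on $\rho$.*
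3. *If in addition $\rho<1/2$, then $Q_M(\varepsilon)=O(\varepsilon^{-2}\log^2(1/\varepsilon))$.*

*The implied constants depend only on $K$ and $\rho$.*

*Proof* Take an $\varepsilon$-rule from Lemma 4. If $\Lambda\le\varepsilon$, then $Q_M(16\varepsilon)=0$. Otherwise, run Algorithm 2 with $\beta=1/6$, and abort if it needs more than $6(1+2N\Gamma/\Lambda)$ evaluations. By Theorem 1 and Markov's inequality, it delivers an $8\varepsilon$-accurate model with probability at least $2/3$. A minimizer of that model is $16\varepsilon$-optimal on the refined mesh, and hence within $16\varepsilon$ of the optimum on the original mesh. Since $2^L\le2\Lambda/\varepsilon$, we obtain

$$Q_M(16\varepsilon)\le6+C\,\frac{\Lambda\Gamma}{\varepsilon^2}\log^2\frac{2\Lambda}\varepsilon$$

with an absolute constant $C$. The three claims now follow from Lemma 4. □

Because the model is uniform, it also handles constraints and continuous controls. In the following corollary, $\mathcal A$ can encode integrality of some or all entries, switching limits, dwell times, or volume and perimeter bounds. Several control functions are accommodated by taking $\Omega$ to be a disjoint union.

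**Corollary 1** *Let $M$ be quasi-analytic and $J_0,\dots,J_m\in\mathcal F(M)$. Let $\mathcal A\subseteq[-1,1]^n$ be a compact set of controls on a mesh, and suppose that*

$$J^*:=\min\{J_0(x):x\in\mathcal A,\ J_i(x)\le0\ \forall i\in[m]\}$$

*has a feasible point. With probability at least $1-(m+1)\beta$, one run of Algorithm 2 per functional determines $\hat x\in\mathcal A$ with $J_0(\hat x)\le J^*+18\varepsilon$ and $J_i(\hat x)\le18\varepsilon$ for all $i\in[m]$.*

*Proof* First refine the mesh so that all cells have measure at most $2\varepsilon/M_2$. For $x$ in the cube, replace its entries one at a time by the random signs in (6). The first-order Taylor term has mean zero at each replacement, so (4) gives

$$|F(x)-J(x)|\le\tfrac12M_2\sum_j\mu_j^2\le\varepsilon$$

for each functional $J=J_i$. Extend each model multilinearly to the cube. By Theorem 1 and (6), all extended models are $9\varepsilon$-accurate with the stated probability. Let $\hat x$ minimize $\hat J_0$ over $\{x\in\mathcal A:\hat J_i(x)\le9\varepsilon\ \forall i\in[m]\}$. This set contains every feasible point, and the claim follows. □

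### 3.4 Arithmetic cost and inexact gradients

**Lemma 8** *Let $n$ be the number of cells after refinement. Given the probes, Algorithm 2 can be completed, and a minimizer of $\hat J$ on $V$ found, with $n\exp(O(NL))$ arithmetic operations.*

*Proof* It suffices to construct $V_*$ with $|V_*|\le(9/\eta)^N$ at this cost. Step 6 then has the same order of cost, and $\hat J$ attains its minimum on $V_L$.

Let $Rx:=(\langle Z^{(q)},x\rangle)_{q\le N}$, and let $|\cdot|$ be the root mean square norm on $\mathbb R^N$, so that $|Rx|=\|x\|_{\hat H}$. For each $y\in\frac\eta4\mathbb Z^N\cap[-1,1]^N$, minimize $|Rx-y|^2$ over $[-1,1]^n$ up to an error of $3\eta^2/64$. The image of the cube has diameter at most $2$. The conditional gradient method therefore needs $O(\eta^{-2})$ steps [9, Thm. 1], each of cost $O(nN)$.

Round the result $x$ to a vertex $v_y$, one entry at a time. A random sign with mean $x_i$ increases the squared rounding error by at most $|Re_i|^2\le\mu_i^2$ in expectation, so one of the two signs does no worse. This gives $|R(v_y-x)|\le\sqrt h\le\eta/4$.

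Let $V_*$ consist of the vertices $v_y$. For $v\in V$, some grid point has $|Rv-y|\le\eta/8$. The corresponding $x$ satisfies $|Rx-y|\le\eta/4$. Hence $\|v-v_y\|_{\hat H}\le5\eta/8$. □

Refinement needs at most $1/h$ additional cells. Under the hypothesis of Theorem 2(3), the total arithmetic is therefore $n\exp(O(\varepsilon^{-2}\log^3(1/\varepsilon)))$. This bound does not include optimization over a general set $\mathcal A$. A running time polynomial in $n$ and $1/\varepsilon$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, for a graph on $[n]$ with edge set $E$, minimizing $\sum_{\{i,j\}\in E}\int_{T_i}w\int_{T_j}w$ on $\mathcal T_n$ to accuracy $n^{-2}$ solves the maximum cut problem.

As in [6], the gradient density may be inexact. Suppose that a deterministic solver returns $\tilde g_U$ with $\|\tilde g_U-g_U\|_{L^1}\le\tau$, and clip the entries of each computed $Z$ to $[-1,1]$. The $L^1$ error of $Z$ is then at most $\tau/(2M_k\mu_S)$. Define $H$ from the computed probes. The only change in our proofs is that the bias in Lemma 6 increases by at most

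$$\tau\sum_{k=1}^dk|\alpha_k|\,\mu_{\min}^{1-k},$$

where $\mu_{\min}$ is the smallest cell measure after refinement. If this quantity is at most $\varepsilon/(L+1)$, Theorem 1 holds with $9\varepsilon$ in place of $8\varepsilon$. For analytic bounds, $O(\log(1/\varepsilon)\log(1/\mu_{\min}))$ digits thus suffice.

## 4 Lower bounds

All instances in this section live on $\mathcal T_n$. They have the form $J(w)=p(x)$, where $x_i:=n\int_{T_i}w\,\mathrm d\mu$. Such a functional satisfies (3) if

$$n^k\,|\partial_{i_1}\cdots\partial_{i_k}p|\le M_k\quad\text{on }[-1,1]^n\text{ for all }k\text{ and }i_1,\dots,i_k. \tag{9}$$

A method may evaluate and return sets that split cells, so it can reach every $x\in[-1,1]^n$. We denote the cell averages of its output by $\hat x$. If it is run on a functional outside $\mathcal F(M)$, we stop it after its allotted evaluations and assign an arbitrary output if necessary.

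### 4.1 Dependence on smoothness and accuracy

The next lemma hides a minimizer in a Gaussian polynomial. The construction is a version of the spiked tensor model [13]. Spiked matrices were used for query lower bounds in [17].

**Lemma 9** *Let $d\ge2$ and $n\ge\max\{d^2,20\}$. Suppose that $M_dn^{-d/2}\le\varepsilon$ and that*

$$16\varepsilon d^j\le M_j,\qquad M_dn^{(j-d)/2}\le M_j\qquad\forall j\in[d].$$

*Then*

$$Q_M(\varepsilon,\mathcal T_n)\ge\Big(\frac{M_d}{96\,n\,d!\,\varepsilon}\Big)^2 .$$

*Proof* All sums over $S$ run over the subsets of $[n]$ with $d$ elements. Let $u\in\{-1,1\}^n$, let $G_S$ be independent standard Gaussians, and put $b:=M_d/(6\sqrt n)$. Define

$$E_u(x):=\binom nd^{-1}\sum_Su_Sx_S,\qquad R(x):=bn^{-d}\sum_SG_Sx_S,\qquad p_u:=R-8\varepsilon E_u .$$

We first show that $p_u$ is admissible with high probability. For $I\subseteq[n]$ with $|I|=j\le d$ and a vertex $x$, the Gaussian variable $\partial_IR(x)$ has variance at most $b^2n^{-d-j}$. There are at most $4^n$ pairs $(I,x)$. Outside an event of probability at most $2\cdot4^ne^{-9n/2}<0.01$, none of these variables exceeds $3\sqrt n$ times this standard deviation bound. By multilinearity, we then have

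$$n^j|\partial_IR|\le\tfrac12M_dn^{(j-d)/2}\qquad\text{on }[-1,1]^n .$$

The right-hand side is at most $M_j/2$ for $j\ge1$ and at most $\varepsilon/2$ for $j=0$. Moreover,

$$8\varepsilon\,n^j|\partial_IE_u|\le8\varepsilon\,n^j\binom{n-j}{d-j}\binom nd^{-1}\le8\varepsilon d^j\le\frac{M_j}2\qquad(j\ge1).$$

Thus (9) holds for $p_u$, and $|R|\le\varepsilon/2$.

In this situation, success implies $p_u(\hat x)\le p_u(u)+\varepsilon$. Since $E_u(u)=1$, it follows that $E_u(\hat x)\ge3/4$. Consider a method with $Q$ evaluations that succeeds with probability at least $2/3$ on $\mathcal F(M)$. Let $\mathbb P_u$ be the joint law of its random seed and its answers when it is run on $p_u$. Then

$$\mathbb P_u\big(E_u(\hat x)\ge3/4\big)\ge0.66 .$$

Let $\mathbb P_0$ be the corresponding law for the objective $R$. For fixed $x$ and uniformly random $u$, the second moment of $E_u(x)$ is at most $\binom nd^{-1}\le1/20$. Hence the average over $u$ of $\mathbb P_0(E_u(\hat x)\ge3/4)$ is at most $0.1$. The average total variation distance between $\mathbb P_0$ and $\mathbb P_u$ is therefore at least $1/2$.

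We now bound this distance from above. Write the objective as $bn^{-d}\sum_S\theta_Sx_S$. Under $\mathbb P_0$, the vector $\theta$ is standard Gaussian. Under $\mathbb P_u$, it is shifted by $-\delta\bar u$, where $\bar u:=(u_S)_S$ and

$$\delta:=\frac{8\varepsilon n^d}{b\binom nd}\le\frac{96\,\varepsilon\,d!\sqrt n}{M_d}.$$

Here we used $\binom nd\ge n^d/(2\,d!)$, which holds for $n\ge d^2$.

By homogeneity, an evaluation is determined by the $n$ partial derivatives of the polynomial at one point. Each of these is a linear functional of $\theta$. After Gram–Schmidt orthogonalization, the method observes $e_t\cdot\theta$ for $t\le nQ$. The nonzero vectors $e_t$ are orthonormal, and each is determined by the seed and the earlier observations. Given the past, a nontrivial observation is Gaussian with variance $1$. Its mean is $0$ under $\mathbb P_0$ and $-\delta\,e_t\cdot\bar u$ under $\mathbb P_u$. The chain rule for relative entropy gives

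$$\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_u)=\frac{\delta^2}2\,\mathbb E_0\sum_{t\le nQ}(e_t\cdot\bar u)^2 .$$

The average of $\bar u\bar u^T$ over $u$ is the identity, and $\mathbb P_0$ does not depend on $u$. The average relative entropy is thus at most $\delta^2nQ/2$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\delta\sqrt{nQ}/2$. Hence $Q\ge1/(n\delta^2)$, which proves the claim. □

**Theorem 3** (Lower bounds) *Let $M$ be a positive sequence.*

1. *If $M$ is not quasi-analytic, then there are $\varepsilon_0,c>0$ with $Q_M(\varepsilon_0,\mathcal T_n)\ge\frac23e^{cn}-1$ for all $n$.*
2. *As $\varepsilon\to0$, we have $Q_M(\varepsilon)\ge\varepsilon^{-2+o(1)}$.*
3. *If $M_k\ge Kk!\rho^k$ for all $k$, with $K>0$ and $\rho>1$, then $Q_M(\varepsilon)\ge\varepsilon^{-2-2\rho\log\rho+o(1)}$. In particular, $Q_M$ grows faster than every power of $1/\varepsilon$ if $(M_k/k!)^{1/k}\to\infty$.*

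*Proof* (1) We use a hidden ridge function, as in [4]. Take a nonzero $\varphi\in\mathcal C(M)$ whose derivatives all vanish at $0$. After replacing it by $\pm\varphi(\pm t)$, we have $\varphi(t_0)=-2\varepsilon_0<0$ for some $t_0\in(0,1)$. Put $a:=1-t_0$. Define $\psi(t):=0$ for $t\le a$ and $\psi(t):=\varphi(t-a)$ for $a<t<1+a$.

For each vertex $u$, the functional $J_u(w):=\psi(\langle u,w\rangle)$ belongs to $\mathcal F(M)$, and $J_u(u)=-2\varepsilon_0$. Run the method on the zero functional. Its evaluations and its output form at most $Q+1$ sets $U$. For uniformly random $u$, Hoeffding's inequality shows that each satisfies $\langle u,s_U\rangle>a$ with probability at most $e^{-a^2n/2}$. If none does, the method behaves identically on $J_u$ and fails. Hence $2/3\le(Q+1)e^{-a^2n/2}$.

(2) Fix $d\ge2$ and take $n:=\lceil(M_d/\varepsilon)^{2/d}\rceil$. For small $\varepsilon$, the hypotheses of Lemma 9 hold. It gives $Q_M(\varepsilon)\ge c\,\varepsilon^{-2+4/d}$ with $c>0$ depending on $d$ and $M$. Since $d$ is arbitrary, the claim follows.

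(3) Decreasing $M$ shrinks the class, so we may assume $M_k=Kk!\rho^k$. Choose

$$d:=\Big\lfloor\rho\log\frac K{16\varepsilon}\Big\rfloor,\qquad n:=\big\lceil(e^2\rho d)^2\big\rceil .$$

From $(d/\rho)^j/j!\le e^{d/\rho}\le K/(16\varepsilon)$ we get $16\varepsilon d^j\le M_j$. Next, $M_d/M_j\le(\rho d)^{d-j}\le n^{(d-j)/2}$. Finally, $M_dn^{-d/2}\le Ke^{-2d}\le\varepsilon$ for small $\varepsilon$. Lemma 9 yields

$$Q_M(\varepsilon)\ge\Big(\frac{K\rho^d}{96\,n\,\varepsilon}\Big)^2=\varepsilon^{-2-2\rho\log\rho+o(1)}.$$

If $(M_k/k!)^{1/k}\to\infty$, the hypothesis holds for every $\rho>1$ with a suitable $K$. □

Part (1) applies to the Gevrey bounds $M_k=(k!)^s$ with $s>1$. In particular, the Lipschitz gradient assumption of [6] alone permits no global method with subexponentially many evaluations.

### 4.2 Necessity of randomization and gradients

**Theorem 4** *For every positive sequence $M$, there are $\varepsilon_0,c>0$ such that the following holds on $\mathcal T_n$ at accuracy $\varepsilon_0$, for all large $n$.*

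1. *A deterministic method that succeeds on all of $\mathcal F(M)$ needs more than $n/2-1$ evaluations.*
2. *A randomized method that sees only objective values, and succeeds with probability at least $2/3$ on all of $\mathcal F(M)$, needs at least $cn/\log n$ of them.*

*Proof* Put $a:=\frac12\min\{M_1,M_2\}$ and $\varepsilon_0:=a/8$.

(1) Suppose $Q+1\le n/2$, and run the method on the zero functional. Consider the polytope of all $z\in[-1,1]^n$ with $\langle z,s_U\rangle=0$ for each evaluated set and for the output. An extreme point $z$ has at least $n/2$ entries equal to $\pm1$. The functional $J(w):=-a\langle z,w\rangle^2$ belongs to $\mathcal F(M)$ and produces the same answers as the zero functional. The method returns a set of value $0$, but the minimum is at most $-a/4$.

(2) Let $u$ be a uniformly random vertex and $G\in\mathbb R^n$ an independent standard Gaussian vector. Put $J(w):=-\frac12M_1\langle u+G/n,w\rangle$. For large $n$, we have $\max_i|G_i|\le n/8$ with probability at least $3/4$. In that case $J\in\mathcal F(M)$. Since $\varepsilon_0\le M_1/8$, success then implies $\langle u+G/n,\hat x\rangle\ge5/8$ and thus $\langle u,\hat x\rangle\ge1/2$.

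The last event therefore has probability at least $1/2$. If $\hat x$ were independent of $u$, its probability would be at most $e^{-n/8}$. By the data processing inequality, the mutual information between $u$ and $\hat x$ is at least $n/16-\log2$.

After Gram–Schmidt orthogonalization, each answer has the form $n\,e_t\cdot u+\zeta_t$. Here $e_t$ is a Euclidean unit vector, and $\zeta_t$ is standard Gaussian and independent of $u$ and the past. Since $|n\,e_t\cdot u|^2\le n^3$, each answer carries information at most $\frac12\log(1+n^3)$. The claim follows. □

## 5 Examples

We verify (3) for Problem (2), with $\Omega=[0,1]$ and the Lebesgue measure.

**Assumption 2**

1. $A$ generates a strongly continuous semigroup on a real Banach space $X$, and $y_0\in X$.
2. The maps $f_0,f_1\colon X\to X$ and $l_0,l_1\colon X\to\mathbb R$ are continuous polynomials.
3. There is $R>0$ such that, for every $w\in W$, the state equation has a mild solution on $[0,1]$ with $\|y(t)\|\le R$.

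**Theorem 5** *Under Assumption 2, the reduced objective of (2) belongs to $\mathcal F(M)$ with $M_k=Kk!\rho^k$ for some $K$ and $\rho$. If $f_0$ and $f_1$ are affine, then Assumption 2.3 holds automatically, and every $\rho>0$ is admissible with a suitable $K$. The constants can be chosen in terms of $\sup_{t\le1}\|e^{tA}\|$, $R$, and the degrees and norms of the polynomials (and of $\rho$ in the affine case).*

*Proof* Complexify $X$. Let $\kappa$ bound the semigroup on $[0,1]$. Let $C\ge1$ bound $f_0$, $f_1$ and their Lipschitz constants on the complex ball of radius $R+1$. Let $y$ be the state for $w\in W$, and let $\tilde y$ be the local solution for $w+z$, where $z\in L^1$ is complex-valued. As long as $\tilde y$ stays in the ball,

$$\|\tilde y(t)-y(t)\|\le\kappa C\|z\|_{L^1}+2\kappa C\int_0^t\|\tilde y-y\|\,\mathrm ds .$$

By Gronwall's inequality, this difference is at most $1/2$ if $\|z\|_{L^1}<r:=(2\kappa Ce^{2\kappa C})^{-1}$. Thus $\tilde y$ exists on $[0,1]$ and remains in the ball.

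The linearization of the integral equation with respect to the state is the identity minus a Volterra operator, and so is invertible. By the implicit function theorem, $\tilde y$ depends holomorphically on the control. Hence $J$ is holomorphic on the complex $r$-neighborhood of $W$ and bounded there by some $K$. For unit vectors $z_1,\dots,z_k$, apply Cauchy's estimate to $\zeta\mapsto J(w+\sum_i\zeta_iz_i)$ on the polydisk with radii $r/k$. This gives

$$|J^{(k)}(w)[z_1,\dots,z_k]|\le K(k/r)^k\le Kk!\,(e/r)^k .$$

If $f_0$ and $f_1$ are affine, say $\|f_i(y)\|\le C(1+\|y\|)$, then the state exists for every complex control $w\in L^1$ and satisfies

$$1+\|y(t)\|\le(1+\kappa\|y_0\|)\exp\big(\kappa C(1+\|w\|_{L^1})\big).$$

The same argument then applies with any $r>0$. □

The Lotka–Volterra fishing problem satisfies Assumption 2 after rescaling time, by the a priori bounds in [6, Sect. 4.2]. Polynomially many evaluations therefore suffice to solve it globally, although the exponent that our estimates give is very large.

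Bilinear equations $\dot y=Ay+wBy$ with bounded $B$ and polynomial costs fall under Theorem 2(3). They need $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ state and adjoint solves. For a Schrödinger equation, the semigroup is unitary, so this bound is uniform in the drift Hamiltonian and in the dimension of the state space.

The objective of the Poisson source inversion problem in [6, Sect. 4.1] is a continuous quadratic polynomial on $W$. Theorem 2(3) applies to it, and it continues to apply if the tracking term is replaced by any continuous polynomial of the state, convex or not. We make no claim about problems with control in the leading coefficients, such as the elasticity example in [6].

## 6 Conclusions and outlook

For classes defined by $L^1$ derivative bounds, quasi-analyticity is exactly the condition under which topological gradients permit global optimization with a mesh-independent number of evaluations. For analytic bounds with $\rho<1/2$, that number is $\varepsilon^{-2+o(1)}$. The same evaluations yield a model of the whole objective, which can be reused under any combinatorial constraints.

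Several questions remain open. The exponent equals $2$ for $\rho<1/2$ and exceeds $2$ for $M_k=Kk!\rho^k$ with $\rho>1$, but we have not located the transition or found the exact exponent beyond it. Our lower bounds concern entire smoothness classes, so particular differential equations may be easier. Finally, Algorithm 2 establishes a complexity bound and has not been tested numerically. It would be useful to know whether the seminorm it learns can guide the choice of starting sets for the trust-region method of [6].

## References

1. Arora, S., Karger, D., Karpinski, M.: Polynomial time approximation schemes for dense instances of NP-hard problems. J. Comput. Syst. Sci. **58**, 193–210 (1999)
2. Bartl, D., Mendelson, S.: Uniform mean estimation via generic chaining. arXiv:2502.15116 (2025)
3. Constantine, P.G., Dow, E., Wang, Q.: Active subspace methods in theory and practice: applications to kriging surfaces. SIAM J. Sci. Comput. **36**, A1500–A1524 (2014)
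4. Doerr, B., Mayer, S.: The recovery of ridge functions on the hypercube suffers from the curse of dimensionality. J. Complex. **63** (2021)
5. Frieze, A., Kannan, R.: Quick approximation to matrices and applications. Combinatorica **19**, 175–220 (1999)
6. Hahn, M., Leyffer, S., Sager, S.: Binary optimal control by trust-region steepest descent. Math. Program. (2022). https://doi.org/10.1007/s10107-021-01733-z
7. Hinrichs, A., Novak, E., Ullrich, M., Woźniakowski, H.: The curse of dimensionality for numerical integration of smooth functions II. J. Complex. **30**, 117–143 (2014)
8. Houska, B., Chachuat, B.: Global optimization in Hilbert space. Math. Program. **173**, 221–249 (2019)
9. Jaggi, M.: Revisiting Frank–Wolfe: projection-free sparse convex optimization. In: Proceedings of ICML, pp. 427–435 (2013)
10. Manns, P., Hahn, M., Kirches, C., Leyffer, S., Sager, S.: On convergence of binary trust-region steepest descent. J. Nonsmooth Anal. Optim. **4** (2023)
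11. Mathieu, C., Schudy, W.: Yet another algorithm for dense max cut: go greedy. In: Proceedings of SODA, pp. 176–182 (2008)
12. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
13. Richard, E., Montanari, A.: A statistical model for tensor PCA. In: Advances in Neural Information Processing Systems 27 (2014)
14. Rudin, W.: Real and Complex Analysis, 3rd edn. McGraw-Hill (1987)
15. Sager, S., Claeys, M., Messine, F.: Efficient upper and lower bounds for global mixed-integer optimal control. J. Global Optim. **61**, 721–743 (2015)
16. Sager, S., Jung, M., Kirches, C.: Combinatorial integral approximation. Math. Methods Oper. Res. **73**, 363–380 (2011)
17. Simchowitz, M., El Alaoui, A., Recht, B.: Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In: Proceedings of STOC (2018)
18. Tropp, J.A.: An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. **8**, 1–230 (2015)
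19. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
20. Vogt, R.H., Petersson, N.A.: Binary optimal control of single-flux-quantum pulse sequences. arXiv:2106.10329 (2021)
21. Vybíral, J.: Weak and quasi-polynomial tractability of approximation of infinitely differentiable functions. J. Complex. **30**, 48–55 (2014)
22. Yaroslavtsev, G.: Going for speed: sublinear algorithms for dense r-CSPs. arXiv:1407.7887 (2014)
23. Zaitseva, T., Malykhin, Y., Ryutin, K.: Recovery of regular ridge functions on the ball. arXiv:2102.13203 (2021)
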